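# Finite sums of geometric terms as invariant measures in the quarter-plane: a proof by counting equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an irreducible, positive recurrent, homogeneous nearest-neighbour random walk in the quarter-plane whose invariant measure is a finite sum of at least two geometric terms. Chen, Boucherie and Goseling showed that the terms form a single chain, whose two ends lie on the boundary curves and determine the parity of its length. Their proof relies on the shape of an algebraic curve. We give a short, self-contained proof that uses no geometry: it counts the equations in four linear systems. The count also shows that the number of terms is always odd, so the even alternative in their theorem never occurs.

## 1 Introduction

The queue lengths in a system with two nodes often form a random walk in the quarter-plane. Such a system is easy to evaluate when its invariant measure is a finite linear combination of geometric terms $\rho^i\sigma^j$. It is therefore useful to know which sets $\Gamma$ of pairs $(\rho,\sigma)$ can occur.

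Infinite sums of geometric terms arise in the compensation approach of Adan, Wessels and Zijm [1], and Adan and Dimitriou [2] describe walks for which compensation stops after three terms. For reflected Brownian motion in a wedge, Dieker and Moriarty [6] showed that the terms of a finite sum-of-exponentials density form a path with an odd number of vertices. Their argument labels the terms by rotations and reflections of the plane.

For random walks, the structure of $\Gamma$ is given by Theorem 1 of Chen, Boucherie and Goseling [5], on which their Detection Algorithm is built. The only proof known to us is theirs. It takes the connectedness of $\Gamma$ from [3] and then excludes cycles. For this it cuts $\Gamma$ into staircases and partitions the curve of interior solutions in two ways. It needs results from [4, 7] on the components, monotone arcs, singularities and branch points of that curve.

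The first contribution of this note is a proof that needs none of these results. We keep $\Gamma$ fixed and let the coefficients vary. On each axis we may ask the resulting sum either to satisfy the balance equations or to vanish, and we ask it to vanish at the origin. In all four cases the sum must be zero, so each of the four linear systems has at least $|\Gamma|$ independent equations. These inequalities force the whole structure. For instance, a cycle with alternating coefficients $\pm1$ would give a nonzero summable solution of the interior equations that vanishes on both axes, and no such solution exists.

The second contribution comes from the same count. One end of the chain belongs to each boundary, so $|\Gamma|$ is odd, as in the Brownian case.

Our two lemmas are not new, and we prove both in a few lines. Lemma 1 is a form of the standard uniqueness argument for invariant measures, and Lemma 2 corresponds to [3, Theorems 1 and 3, Lemma 6]. Cancelling terms in pairs on the axes is familiar from the reflection principle, and is used in [8] to construct harmonic functions of killed walks. We have not found the counting argument, or the exclusion of the even case for this model, in earlier work.

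Section 2 fixes the model. Section 3 contains the lemmas, the theorem and its consequences, and Section 4 discusses the scope of the argument. The count is carried out in Appendix A.

## 2 Model and problem statement

We use the model of [5]. The random walk $R$ has state space $S=\mathbb N_0^2$, transition matrix $P$ and steps $(s,t)\in\{-1,0,1\}^2$. A step between two states of $S$ has probability $h_s$ if both lie on the line $j=0$, probability $v_t$ if both lie on the line $i=0$, and probability $p_{s,t}$ otherwise. The one exception is the loop at the origin, which takes the remaining probability.

Throughout, $R$ is irreducible and positive recurrent, with invariant probability measure $m$. The further assumptions of [5], aperiodicity and $p_{1,0}+p_{1,1}+p_{0,1}\ne0$, are not needed.

A function $\mu:S\to\mathbb R$ is *balanced* at $z\in S$ if $\mu(z)=(\mu P)(z)$. For $i,j>0$, balance in the interior, on the horizontal axis and on the vertical axis reads

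$$\mu(i,j)=\sum_{s,t}\mu(i-s,j-t)\,p_{s,t},\tag{1}$$

$$\mu(i,0)=\sum_s\big(\mu(i-s,0)\,h_s+\mu(i-s,1)\,p_{s,-1}\big),\tag{2}$$

$$\mu(0,j)=\sum_t\big(\mu(0,j-t)\,v_t+\mu(1,j-t)\,p_{-1,t}\big).\tag{3}$$

For a finite set $\Gamma\subset(0,\infty)^2$ and $\beta\in\mathbb R^\Gamma$, put

$$m_\beta(i,j)=\sum_{\gamma=(\rho,\sigma)\in\Gamma}\beta(\gamma)\,\rho^i\sigma^j,\qquad (i,j)\in S.$$

The measure $m$ is *induced by* $\Gamma$ if $m=m_\alpha$ for some $\alpha$ with no zero entry. The problem is to describe $\Gamma$ in that case.

## 3 Invariant measures that are finite sums of geometric terms

### 3.1 Preliminaries

Inserting $x^iy^j$ in (1)–(3) leads to the functions

$$
\begin{aligned}
Q(x,y)&=\sum_{s,t}x^{-s}y^{-t}p_{s,t}-1,\\
H(x,y)&=\sum_s x^{-s}(h_s+y\,p_{s,-1})-1,\\
V(x,y)&=\sum_t y^{-t}(v_t+x\,p_{-1,t})-1.
\end{aligned}
$$

In [5] they carry an extra factor $xy$, which does not change their zeros in $(0,\infty)^2$. Let $H_{set}$ be the set of common zeros of $Q$ and $H$ in $(0,1)^2$, and $V_{set}$ that of $Q$ and $V$.

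**Definition 1 (Columns, rows and coupling).** A *column* of $\Gamma$ is a nonempty intersection of $\Gamma$ with a line $\rho=\text{const}$. A *row* is a nonempty intersection with a line $\sigma=\text{const}$. Following [3], a partition of $\Gamma$ is *uncoupled* if each of its sets is both a union of columns and a union of rows. The set $\Gamma$ is *pairwise-coupled* if its only uncoupled partition is $\{\Gamma\}$.

For $i,j>0$, equations (2) and (3) give

$$
\begin{aligned}
(m_\beta P-m_\beta)(i,0)&=\sum_{\gamma=(\rho,\sigma)\in\Gamma}\beta(\gamma)H(\gamma)\,\rho^i,\\
(m_\beta P-m_\beta)(0,j)&=\sum_{\gamma=(\rho,\sigma)\in\Gamma}\beta(\gamma)V(\gamma)\,\sigma^j.
\end{aligned}\tag{4}
$$

We will use four conditions on $\beta$. Their effects follow by grouping the terms of (4), or of $m_\beta$ itself, by columns or rows.

| Condition | Equations | Effect on $m_\beta$ |
|---|---|---|
| $B_h$ | $\sum_{\gamma\in C}\beta(\gamma)H(\gamma)=0$ for each column $C$ | balanced at $(i,0)$ for $i>0$ |
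| $B_v$ | $\sum_{\gamma\in D}\beta(\gamma)V(\gamma)=0$ for each row $D$ | balanced at $(0,j)$ for $j>0$ |
| $Z_h$ | $\sum_{\gamma\in C}\beta(\gamma)=0$ for each column $C$ | zero at $(i,0)$ for $i\ge0$ |
| $Z_v$ | $\sum_{\gamma\in D}\beta(\gamma)=0$ for each row $D$ | zero at $(0,j)$ for $j\ge0$ |

### 3.2 Characterization

We begin with the two lemmas.

**Lemma 1.** *Let $\mu:S\to\mathbb R$ be absolutely summable, with $\mu(0,0)=0$. If at every state $\mu$ is zero or balanced, then $\mu=0$.*

*Proof.* We have $|\mu|\le|\mu|P$ at every state. This is trivial where $\mu$ is zero, and it is the triangle inequality where $\mu$ is balanced. Both sides have the same finite sum, so $|\mu|=|\mu|P$. Iterating gives

$$0=|\mu(0,0)|\ge|\mu(z)|\,P^k\big(z,(0,0)\big)$$

for all $z\in S$ and $k\ge0$. By irreducibility, $\mu(z)=0$. ∎

**Lemma 2.** *Let $\Gamma\subset(0,\infty)^2$ be finite.*

*(a) If $m_\beta=0$, then $\beta=0$.*

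*(b) If $m=m_\alpha$ and $\alpha$ has no zero entry, then $\Gamma\subset(0,1)^2$, $Q$ vanishes on $\Gamma$, and $\alpha$ satisfies $B_h$ and $B_v$.*

*Proof.* Fix $\gamma=(\rho,\sigma)\in\Gamma$. A suitable product of affine functions is a polynomial $\sum_{a,b}f_{a,b}x^ay^b$ that equals $1$ at $\gamma$ and $0$ on the rest of $\Gamma$. Then

$$\sum_{a,b}f_{a,b}\,m_\beta(i+a,j+b)=\beta(\gamma)\,\rho^i\sigma^j,$$

which proves (a). For $\beta=\alpha$, each translate on the left is summable and satisfies (1). Hence the same holds for $\rho^i\sigma^j$, that is, $\rho,\sigma<1$ and $Q(\gamma)=0$.

Finally, both sums in (4) vanish for $\beta=\alpha$. Geometric sequences with distinct nonzero ratios are linear independent by Vandermonde's determinant, so $B_h$ and $B_v$ follow. ∎

Our main result is the following. Its proof, in Appendix A, uses only these two lemmas.

**Theorem 1.** *Let $R$ be an irreducible, positive recurrent walk as in Section 2, whose invariant measure is induced by $\Gamma$ with $1<|\Gamma|<\infty$. Then:*

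1. *$\Gamma$ is pairwise-coupled and $|\Gamma|$ is odd.*
2. *$\Gamma$ has exactly one point $\gamma_H$ in $H_{set}$ and exactly one point $\gamma_V$ in $V_{set}$, and $\gamma_H\ne\gamma_V$.*
3. *$\{\gamma_H\}$ is a column and $\{\gamma_V\}$ is a row. Every other column and every other row has exactly two points.*

This contains the theorem of Chen, Boucherie and Goseling in full.

**Corollary 1 ([5, Theorem 1]).** *Under the same assumptions, $\Gamma$ is pairwise-coupled, and exactly one unordered pair of distinct points of $\Gamma$ has the following properties.*

1. *Both points lie in $H_{set}\cup V_{set}$.*
2. *A point of the pair that lies in $H_{set}$ shares its $\sigma$ with another point of $\Gamma$, and its $\rho$ with none. A point of the pair that lies in $V_{set}$ shares its $\rho$ with another point of $\Gamma$, and its $\sigma$ with none.*
3. *If one point lies in $H_{set}$ and the other in $V_{set}$, then $|\Gamma|$ is odd and at least $3$. Otherwise $|\Gamma|$ is even.*

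*Proof.* The only pair with property 1 is $\{\gamma_H,\gamma_V\}$. The point $\gamma_H$ is not in $V_{set}$ and is alone in its column. Its row is not $\{\gamma_V\}$, so it contains a second point. The symmetric statements hold for $\gamma_V$, which gives property 2. Property 3 holds through its first alternative. ∎

### 3.3 Detection and construction of the invariant measure

The Detection Algorithm of [5] tests four kinds of chains, according to whether each end lies in $H_{set}$ or $V_{set}$. By Theorem 1, one kind suffices. The sufficiency part below is the construction of coefficients in [5, Section 3.5].

**Corollary 2.** *For $R$ as in Section 2, $m$ is induced by a finite set if and only if, for some $k\ge0$, there are distinct zeros $\gamma_0,\dots,\gamma_{2k}$ of $Q$ in $(0,1)^2$ such that $\gamma_0\in H_{set}$, $\gamma_{2k}\in V_{set}$, and consecutive points share alternately their $\sigma$ and their $\rho$, starting with $\sigma$.*

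*Proof.* Let $m$ be induced by a finite set $\Gamma$. If $|\Gamma|=1$, Lemma 2(b) gives the condition with $k=0$. Otherwise join two points of $\Gamma$ when they share a row or a column. By Theorem 1 this graph is connected, $\gamma_H$ and $\gamma_V$ have degree one, and every other point has one edge of each kind. It is therefore a path of the required form.

Conversely, take such points. Impose $\beta(\gamma)V(\gamma)+\beta(\gamma')V(\gamma')=0$ for each consecutive pair $\gamma,\gamma'$ sharing $\sigma$, and the same equation with $H$ for each consecutive pair sharing $\rho$. These $2k$ equations in $2k+1$ unknowns have a solution $\beta\ne0$.

Since $Q$ vanishes at all the points and $H(\gamma_0)=V(\gamma_{2k})=0$, formula (4) shows that $m_\beta$ is balanced outside the origin. Put $\lambda=m_\beta(0,0)/m(0,0)$. Lemma 1 applied to $m_\beta-\lambda m$ gives $m_\beta=\lambda m$, and $\lambda\ne0$ by Lemma 2(a). Thus $m$ is induced by the support of $\beta$. ∎

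## 4 Conclusion and discussion

A single count gives the connectedness of $\Gamma$, the absence of cycles, the existence and uniqueness of the two ends, and the parity. No property of the curve $Q=0$ is used, not even that $xyQ(x,y)$ has degree at most two in each variable. Walks for which this polynomial is reducible or degenerate therefore need no separate treatment.

The argument concerns finite sums that represent $m$ on all of $S$, axes included, in the homogeneous model of Section 2. It says nothing about the infinite sums of [1, 4]. The running-time estimate and the error bounds of [5] are separate results, which we have not revisited.

## Appendix A. Proof of Theorem 1

Write $m=m_\alpha$ and $n=|\Gamma|$. By Lemma 2(b), every $m_\beta$ with $\beta\in\mathbb R^\Gamma$ is absolutely summable and balanced in the interior. Moreover, a point of $\Gamma$ lies in $H_{set}$ exactly when $H$ vanishes there, and likewise for $V_{set}$ and $V$.

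Call a column *active* if $H$ is nonzero somewhere on it, and a row *active* if $V$ is nonzero somewhere on it. Let there be $c$ columns, $c'$ of them active, and $r$ rows, $r'$ of them active. Then $Z_h,Z_v,B_h,B_v$ consist of $c,r,c',r'$ nontrivial equations, respectively. Fix any uncoupled partition of $\Gamma$, and let $u\ge1$ be its number of sets.

**There are few equations.** The vector $\alpha$ satisfies $B_h$ and has no zero entry. So an active column contains at least two points at which $H\ne0$. The same holds for active rows and $V$. Counting the points of $\Gamma$ by columns and by rows gives

$$c+c'\le n,\qquad r+r'\le n.\tag{5}$$

**There are many equations.** Under each of the four systems below, $m_\beta$ vanishes at the origin and is zero or balanced at every state. By Lemmas 1 and 2(a), each system has only the solution $\beta=0$, and so has rank $n$. Hence

$$B_h,\ B_v\text{ and }\textstyle\sum_\gamma\beta(\gamma)=0:\qquad n\le c'+r'+1,\tag{6}$$

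$$Z_h\text{ and }Z_v:\qquad n\le c+r-u,\tag{7}$$

$$Z_h\text{ and }B_v:\qquad n\le c+r',\tag{8}$$

$$B_h\text{ and }Z_v:\qquad n\le c'+r.\tag{9}$$

In (7), one equation is redundant for each set of the partition, because the column equations and the row equations of that set have the same sum.

**Comparison.** Adding (6) and (7) and using (5), we get

$$2n\le(c+c')+(r+r')+1-u\le2n+1-u.$$

So $u=1$, which means that $\Gamma$ is pairwise-coupled, and equality holds in (5), (6) and (7). Now (8) and $n=r+r'$ give $r\le c$, while (9) and $n=c+c'$ give $c\le r$. Thus $c=r$, and the equalities in (7) and (5) become

$$n=2c-1,\qquad c'=c-1,\qquad r'=r-1.$$

In particular $n$ is odd, and exactly one column is not active. By equality in (5), that column is a single point $\gamma_H$, and every active column has exactly two points, at both of which $H\ne0$. Hence $\Gamma\cap H_{set}=\{\gamma_H\}$. In the same way, one row is a single point $\gamma_V$, all other rows have two points, and $\Gamma\cap V_{set}=\{\gamma_V\}$.

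Finally, if $\gamma_H=\gamma_V$, this point would be alone in both its column and its row. Since $n>1$, it would form with its complement an uncoupled partition into two sets, which we have excluded. ∎
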